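# Training Dynamics of Softmax Self-Attention Beyond Gaussian Data: Exact Power Laws from Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the scaling law of gradient descent in a softmax self-attention layer trained on linear regression with non-Gaussian covariates. For Gaussian covariates, recent work obtains geometric convergence to an excess risk of order $1/n$, up to logarithms. We show that both rates change for every centered, bounded covariate law that dominates a multiple of Lebesgue measure on some ball. Let $k\ge3$ be the order of the first nonzero cumulant beyond the covariance. After $m$ steps on $n$ samples, the excess risk is of exact order
$$m^{-(k-2)/k}+n^{-(k-2)/(k-1)}.$$
The upper and lower bounds hold for all $m$ simultaneously and contain no logarithmic factors. They apply to every initialization with an invertible value matrix, after one rescaling by a constant. No choice of parameters improves the exponent of $n$. On the population loss, no initialization or fixed preconditioner improves the exponent of $m$ under the same step-size rule. The proof combines a rigidity theorem for approximately linear attention maps with a sharp gradient inequality at infinity.

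## 1. Introduction

Self-attention is the central component of the Transformer (Vaswani et al., 2017), and a basic task for theory is to predict its error from the amount of data and the length of training. Goel et al. (2026) took up this task for a softmax layer fitted to a planted linear model. In the workshop version of their paper, a preconditioned and regularized method with spectral initialization attains population excess risk $\tilde O(1/n)+e^{-cm}$. Their arXiv version treats several layers and small random initialization. Boursier and Boyer (2026) prove a convergence result for in-context regression with long prompts.

These analyses rest on one identity: attention over a Gaussian distribution is affine in the query (Castin et al., 2025). In that limit, the softmax nonlinearity disappears from the loss. It has been unclear whether the resulting rates describe self-attention in general or only Gaussian data.

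Existing work does not settle this. Bohbot et al. (2025) and Yang (2026) bound the finite-context error at prescribed weights. For classification of Gaussian mixtures, Gabet et al. (2026) prove exponential convergence near finite minimizers. They also exhibit minimizing sequences that escape to infinity, without analyzing training along them. Liu et al. (2026) derive a $1/3$ power law, under an alignment ansatz, for attention that is becoming peaked. In our setting attention becomes uniform, and the exponent depends on the data. Kranz et al. (2025) use tame geometry to prove that gradient flow diverges for smooth networks with polynomial targets.

### 1.1. Main Contributions

We fix the dimension and study the test risk of the actual finite-sample predictor.

In Section 3 we describe the structure of the loss. A layer can approximate the target only by making its scores small and its values large. Large values then amplify the sampling error of the context. We prove that this trade-off holds over the entire parameter space, including arbitrarily ill-conditioned weights. The sufficiency of small scores for linearizing softmax is well known (e.g., Von Oswald et al., 2023). Our contribution is the converse and its exact cost.

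In Section 4 we show that gradient descent on the unregularized training loss follows the optimal trade-off. This gives matching upper and lower bounds in $n$ and $m$:

| Covariates | Excess risk | Steps to reach the statistical floor |
|---|---|---|
| Nonzero third moment tensor | $m^{-1/3}+n^{-1/2}$ | $n^{3/2}$ |
| Uniform on a cube or ball | $m^{-1/2}+n^{-2/3}$ | $n^{4/3}$ |
| First higher cumulant of order $k$ | $m^{-(k-2)/k}+n^{-(k-2)/(k-1)}$ | $n^{k/(k-1)}$ |

We assume no symmetry, independence of coordinates, or genericity of the cumulants. To our knowledge, this is the first two-sided law in both samples and iterations for softmax self-attention on a general class of non-Gaussian distributions. We also identify an initialization scale, depending on $n$, at which $O(\log n)$ steps reach the floor.

Our potential function is the loss multiplied by a power of the parameter norm. This idea goes back to Kurdyka et al. (2000). Related techniques for diverging trajectories appear in Ji and Telgarsky (2020) and Do et al. (2026).

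## 2. Model

We observe independent pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim\mu$ and $y_i=Mx_i+z_i$. The matrix $M\in\mathbb R^{d\times d}$ is invertible. The noise is i.i.d., centered, independent of the covariates, and has covariance $\Omega$. We write $\|\cdot\|$ for Euclidean and Frobenius norms.

**Assumption.** The law $\mu$ is centered and has compact support $K$. On some open ball $U$, it dominates a positive multiple of Lebesgue measure.

In particular, its covariance $\Sigma$ is positive definite. For a probability measure $\nu$ on $K$, define
$$\Lambda_\nu(u)=\log\int e^{u^\top x}\,d\nu(x),\qquad F_\nu=\nabla\Lambda_\nu,\qquad H_\nu=\nabla^2\Lambda_\nu,\qquad \kappa_j^\nu=\nabla^j\Lambda_\nu(0).$$
The symmetric tensors $\kappa_j^\nu$ are the cumulants. We write $\kappa[u^i]$ for the result of inserting $u$ into $i$ slots of $\kappa$. We drop $\nu$ when $\nu=\mu$, and use a hat when $\nu$ is the empirical measure $\hat\mu$ of the covariates. Since $\mu$ is not Gaussian, we can set
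$$k=\min\{j\ge3:\kappa_j\neq0\},\qquad q=k-2.$$

The layer has parameters $\theta=(A,B)$, both $d\times d$. On a query $x$, it predicts
$$A\,\frac{\sum_j \exp(x^\top Bx_j)\,x_j}{\sum_j \exp(x^\top Bx_j)}=A\hat F(B^\top x).$$
Its training loss and its excess risk on a fresh query are
$$\hat L(\theta)=\frac1{2n}\sum_{i=1}^n\|A\hat F(B^\top x_i)-y_i\|^2,\qquad 
\mathcal E(\theta)=\frac12\,\mathbb E_{x\sim\mu}\|A\hat F(B^\top x)-Mx\|^2 .$$
The population loss is $L(\theta)=L^\star+\frac12\mathbb E\|AF(B^\top x)-Mx\|^2$, where $L^\star=\frac12\operatorname{Tr}\Omega$.

## 3. Structure of the loss

The infimum of $L$ is $L^\star$, as one sees by taking $A=sM\Sigma^{-1}$ and $B=I/s$ with $s\to\infty$. It is not attained. If $AF(B^\top x)=Mx$ on $U$, analyticity extends the identity to all of $\mathbb R^d$. Then $A$ and $B$ are invertible and $F$ is linear, which makes $\mu$ Gaussian.

The following scalar calculation is motivation only. Let $\Sigma=M=1$, $A=a$ and $B=1/a$. The main terms of the prediction error are
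$$a\,\hat\kappa_1+\frac{\kappa_k\,x^{q+1}}{(q+1)!\,a^{q}}.$$
The risk is therefore about $a^2/n+a^{-2q}$, whose minimum is of order $n^{-q/(q+1)}$. The curvature in $B$ is of order $a^2$, which limits the step size to order $a^{-2}$. Each step then increases $a$ by about $a^{-2q-3}$, so $a^{2k}$ grows like $m$.

For matrices, the singular values of $B$ can vanish at different rates, and no single cumulant need dominate. Theorem 3 and Lemma 4 in Appendix A.4 handle all such degenerations together.

## 4. Main Result

**Algorithm 1: Gradient descent for self-attention**

> **Input:** data, initial point $(\bar A,\bar B)$, scale $\sigma$, rate $\eta$, budget $m$.
>
> Set $\theta_0=(\sigma\bar A,\ \sigma^{-1}\bar B)$.
>
> For $t=0,\dots,m-1$, set $\eta_t=\eta/(1+\|A_t\|^2)$ and $\theta_{t+1}=\theta_t-\eta_t\nabla\hat L(\theta_t)$.
>
> **Return** $\theta_m$.

Along the trajectory, this step size is of the order of the inverse curvature (see the remark after Lemma 5).

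**Theorem 1 (Scaling law).** *There is $\eta_0=\eta_0(\mu,M,\Omega)>0$ with the following property. Fix $0<\eta\le\eta_0$, $\delta\in(0,1)$, any invertible $\bar A$ and any $\bar B$. There are positive constants $\sigma_0,n_0,c,C$, independent of $n,m,\sigma$, such that for $n\ge n_0$ the following hold with probability at least $1-\delta$.*

1. *For all $\sigma\in[\sigma_0,\,n^{1/(2k-2)}]$ and all $m\ge0$,*
$$c\,\mathcal R\le\mathcal E(\theta_m)\le C\,\mathcal R+Ce^{-cm},\qquad\text{where}\quad \mathcal R=(\sigma^{2k}+m)^{-\frac{k-2}{k}}+n^{-\frac{k-2}{k-1}}.$$
2. *Every $\theta$ satisfies $\mathcal E(\theta)\ge c\,n^{-(k-2)/(k-1)}$.*

For fixed $\sigma\ge\sigma_0$ and all $m\ge1$, this is the law stated in the abstract. For $\sigma=n^{1/(2k-2)}$, it gives geometric convergence to the best order of risk that the layer can attain. Part 2 applies even if $M$ is known and there is no noise.

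The workshop algorithm of Goel et al. (2026) holds $\|B\|$ at order $(\log n)^{-1/2}$. Under our assumption, Theorem 3(a) shows that its excess risk is at least $c(\log n)^{-J}$ for a constant $J$, however long it runs.

The next result concerns initializations that are not rescaled.

**Theorem 2 (Arbitrary initialization).**

1. *Fix a positive definite preconditioner $\Pi$. There are $\eta_1,c>0$ such that, for every $\theta_0$ and all step sizes $0<\eta_t\le\eta_1/(1+\|A_t\|^2)$, the iterates $\theta_{t+1}=\theta_t-\eta_t\Pi\nabla L(\theta_t)$ satisfy*
$$\limsup_{m\to\infty}\ m^{(k-2)/k}\,\big(L(\theta_m)-L^\star\big)\ge c.$$
2. *For some $\mu$ satisfying the assumption, there is an open set of initial points from which gradient descent on $L$ with small steps stays bounded away from $L^\star$.*

Thus some restriction on the initialization is unavoidable.

Our results concern one head in fixed dimension, and the constants are not explicit. The exponent of $n$ comes from the sample mean of the values, so we make no such claim for architectures that center their tokens. The obstruction in $m$ is already present at $n=\infty$, where centering has no effect. The proofs follow in the Appendix.

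## Appendix A. Optimization

### A.1. Notation

Constants $c,C$ and implied constants may change from line to line. They never depend on $n$, $\sigma$, $\theta$ or the iteration number. For functions, $\|\cdot\|_\mu$, $\|\cdot\|_n$ and $\|\cdot\|_\infty$ denote the $L^2(\mu)$ norm, the empirical $L^2$ norm and the supremum on $K$. On polynomials of bounded degree, $\|\cdot\|_\mu$ is a norm, so it is equivalent to $\|\cdot\|_\infty$ and to the coefficient norm.

Put $r^\nu_\theta(x)=AF_\nu(B^\top x)-Mx$, so that $\mathcal E=\frac12\|\hat r_\theta\|_\mu^2$. Define
$$\ell(\theta)=\hat L(\theta)-\tfrac12\|z\|_n^2=\tfrac12\|\hat r_\theta\|_n^2-\langle\hat r_\theta,z\rangle_n,$$
$$a=\|A\|,\qquad a^\star=n^{1/(2q+2)},\qquad \bar a=\min(a,a^\star).$$
A subscript $t$ denotes evaluation at $\theta_t$. We write $\partial_v$ for the derivative in $\theta$ along $v=(v_A,v_B)$.

Derivatives of $\Lambda_\nu$ of any fixed positive order are cumulants of a tilted measure on $K$. They are therefore bounded uniformly in $u$ and $\nu$. Let $P^\nu_\theta$ be the degree-$D$ Taylor polynomial of $r_\theta^\nu$ at $x=0$. It is also polynomial in $\theta$. If $\|B\|\le1$, $\|v_A\|\le2a$ and $\|v_B\|\le1$, then
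$$\|r^\nu_\theta-P^\nu_\theta\|_\infty+\|\partial_v(r^\nu_\theta-P^\nu_\theta)\|_\infty\le Ca\|B\|^D.\tag{1}$$
Theorem 3 and Lemma 8 supply numbers $J\ge q$ and $N$ that depend only on $\mu$. We fix
$$\lambda=\frac q{2J}\le\frac12,\qquad D=2d+\lceil(2q+2)(N+1)/\lambda\rceil .$$

### A.2. Proof of Theorem 1

**Proof** We work on the events of Lemma 8. Part 2 is event $(E_3)$. By Theorem 3, whenever $\mathcal E$ is below a fixed constant,
$$\|B\|\le C\mathcal E^{1/(2J)},\qquad \mathcal E\ge ca^{-2q}.\tag{2}$$
After decreasing $c$, the second bound also holds whenever $a\ge1$. By Lemma 5, $\ell_t$ is nonincreasing.

**Step 1: the initial phase.** Lemma 9 gives $t_0\le C\log\sigma$ such that, for $t\le t_0$,
$$a_t\asymp\sigma,\qquad\|B_t\|\le C/\sigma,\qquad\mathcal E_t\le C(e^{-ct}+\sigma^{-2q}),$$
and $\mathcal E_{t_0}\le C\sigma^{-2q}$. With (2) and part 2, this proves part 1 for $m\le t_0$.

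For large $\sigma_0$, Lemma 6 applies at $t_0$. Hence $\ell_{t_0}a_{t_0}^{2q}\le N_0$ for a constant $N_0$. By (2), there is $c_1>0$ such that $\mathcal E(\theta)\le2\ell_{t_0}$ implies $a\ge c_1\sigma$.

**Step 2: an invariant region.** Apply Lemma 7 with $C_0=4N_0$, and let
$$\omega(a)=a^{-\beta}+(a/a^\star)^{q+1}$$
be the function it provides. We will choose a small constant $\zeta\in(0,1/2)$ and then a large $\sigma_0$. Let $T$ be the first $t\ge t_0$ with $a_t\ge\zeta a^\star$, or $\infty$ if there is none. We claim that for every $t\ge t_0$,
$$a_t\ge c_1\sigma,\qquad \|B_t\|\le\bar a_t^{-\lambda},\qquad \tfrac12\mathcal E_t\le\ell_t\le2\mathcal E_t,\tag{3}$$
$$\ell_t\,a_t^{2q}\le2N_0\quad\text{if }t\le T.\tag{4}$$
Both hold at $t_0$. Suppose they hold up to time $t$.

We first prove (3) at $t+1$. From (3), (4) and monotonicity of $\ell$, we have $\mathcal E_t\le C_0(\zeta\bar a_t)^{-2q}$, whether or not $t\le T$. So (2) gives $\|B_t\|\le C(\zeta\bar a_t)^{-2\lambda}$. Since $\hat L(\theta_t)\le C$, we have $\|\nabla_B\ell_t\|\le Ca_t$. One step therefore changes $B$ by at most $C/a_t$, and it changes $A$ by at most $1$ by Lemma 5.

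For large $\sigma_0$, it follows that $\|B_{t+1}\|\le\bar a_{t+1}^{-\lambda}$. Lemma 6 now gives the last assertion of (3). Finally, $\mathcal E_{t+1}\le2\ell_{t+1}\le2\ell_{t_0}$ gives the first.

We next prove (4) at $t+1$, assuming $t<T$. Let $t_0\le s\le t$, let $G_s$ be as in Lemma 5, and let $v$ be the direction from Lemma 7 at $\theta_s$. The Cauchy–Schwarz inequality gives $|\partial_v\ell_s|\le G_sa_s(1+C\omega(a_s))$. Consequently,
$$G_s\ge2q\,(1-C\omega(a_s))\frac{\ell_s}{a_s},\qquad |a_{s+1}-a_s|\le(1+C\omega(a_s))\,\eta_sG_s.\tag{5}$$
Since $\ell_s-\ell_{s+1}\ge\eta_sG_s^2$, there is a constant $C_2$, independent of $\zeta$, such that
$$\log\ell_s-\log\ell_{s+1}\ge2q\,(1-C_2\omega(a_s))\frac{|a_{s+1}-a_s|}{a_s}.\tag{6}$$
We take $C_2$ at least as large as the constant in (5).

All the norms $a_s,a_{s+1}$ lie in $I=[c_1\sigma,2\zeta a^\star]$. Choose $\zeta$ small and $\sigma_0$ large enough that
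$$C_2\omega\le\tfrac14\ \text{ on }I,\qquad 4qC_2\int_I\omega(a)\frac{da}a\le\log2.$$
Let $\Psi'(a)=2q(1-2C_2\omega(a))/a$, which is positive on $I$. Because $\beta\le1$, we have $2\omega(a)\ge\omega(a_s)$ for $a\in[a_s,2a_s]$. Thus the right side of (6) is at least $\Psi(a_{s+1})-\Psi(a_s)$ when $a_{s+1}\ge a_s$. The same holds trivially when $a_{s+1}<a_s$.

It follows that $\log\ell_s+\Psi(a_s)$ is nonincreasing. Increments of $\Psi$ on $I$ differ from those of $2q\log a$ by at most $\log 2$. This proves (4).

**Step 3: the upper bound.** For $t_0\le t<T$, Lemma 5, (4) and (5) give
$$\ell_t-\ell_{t+1}\ge c\,\ell_t^2/a_t^4\ge c\,\ell_t^{1+k/q}.$$
By convexity of $x\mapsto x^{-k/q}$, we get $\ell_{t+1}^{-k/q}\ge\ell_t^{-k/q}+c$. Since $\ell_{t_0}^{-k/q}\ge c\sigma^{2k}$ and $t_0\le C\log\sigma$,
$$\ell_t\le C(\sigma^{2k}+t)^{-q/k}\qquad(t_0\le t\le T).\tag{7}$$
For $t\ge T$, we have $\ell_t\le\ell_T\le C(a^\star)^{-2q}=Cn^{-q/(q+1)}$. The upper bound follows from (3).

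**Step 4: the lower bound.** Lemma 5 and the step-size rule give
$$a_{t+1}^2-a_t^2\le C\sqrt{\eta_t}\,G_t\le C\sqrt{\ell_t-\ell_{t+1}}.\tag{8}$$
Sum (8) over those $t\in[t_0,T)$ with $S\le\sigma^{2k}+t<2S$. By Cauchy–Schwarz and (7), the sum is at most $C(S\cdot S^{-q/k})^{1/2}=CS^{1/k}$. Summing over dyadic $S$ yields
$$a_t^2\le C(\sigma^{2k}+t)^{1/k}\qquad(t\le T).$$
For $m\le T$, (2) now gives $\mathcal E_m\ge c(\sigma^{2k}+m)^{-q/k}$. For $m>T$, part 2 gives
$$\mathcal E_m\ge c(a^\star)^{-2q}\ge ca_T^{-2q}\ge c(\sigma^{2k}+m)^{-q/k}.$$
Combining these bounds with part 2 finishes the proof. ∎

### A.3. Proof of Theorem 2

**Proof** *Part 1.* Here write $\ell_t=L(\theta_t)-L^\star$. The Hessian bound (13) below also holds for $L$, by the same calculation. Moreover, $\|\nabla L\|\le C(1+a^2)$. For small $\eta_1$, steps therefore have length at most $1$, and
$$\ell_t-\ell_{t+1}\ge c(1+a_t^2)\|\theta_{t+1}-\theta_t\|^2.$$
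Hence $a_{t+1}^2-a_t^2\le C\sqrt{\ell_t-\ell_{t+1}}$.

Suppose $\ell_t\le\varepsilon t^{-q/k}$ for all large $t$. The dyadic summation of Step 4 gives $a_m^2\le C\sqrt\varepsilon\,m^{1/k}$ for large $m$. Theorem 3(b) then gives $\ell_m\ge c\,\varepsilon^{-q/2}m^{-q/k}$. So $\varepsilon^{1+q/2}\ge c$, with $c$ independent of $\theta_0$.

*Part 2.* Take $d=M=1$. Let $\nu$ put mass $1/20$ on each of $\pm1,\pm2$ and mass $4/5$ on $0$. It is symmetric, and its fourth cumulant is $19/20$. The analytic function $F_\nu(2b)-2F_\nu(b)$ is thus positive for small $b>0$, and it tends to $-2$ as $b\to\infty$. It has an isolated zero $b_*>0$.

The point $\theta_*=(1/F_\nu(b_*),b_*)$ is then an isolated zero of the population excess loss of $\nu$. On a small closed annulus around $\theta_*$, that loss exceeds its values near $\theta_*$ by a positive margin. By continuity, a margin persists for $\mu=(1-\varepsilon)\nu+\varepsilon\,\mathrm{Unif}[-2,2]$ with small $\varepsilon>0$.

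A descent sequence with small steps that starts near $\theta_*$ cannot cross the annulus. On the enclosed compact disk, $\min L>L^\star$ by Section 3. ∎

### A.4. Structure of the loss

**Theorem 3 (Rigidity).** *There are an integer $J\ge q$, constants $\varepsilon_0,c,C>0$ and a weak neighborhood $\mathcal N$ of $\mu$ among probability measures on $K$ with the following property. If $\nu\in\mathcal N$ and $\varepsilon=\|r_\theta^\nu\|_\mu\le\varepsilon_0$, then*

- *(a) $\|B\|^J\le C\varepsilon$;*
- *(b) $\varepsilon\|A\|^q\ge c$;*
- *(c) $\|\kappa_k^\nu[w^q]\|\le C\varepsilon^{q+1}$, where $w=(\kappa_2^\nu)^{-1}\kappa_1^\nu$.*

**Proof** For each unit vector $u$, the variable $u^\top x$ is bounded and nonconstant under $\mu$. It therefore has a nonzero cumulant of order at least $3$. By compactness of the sphere and weak continuity of cumulants, we can choose $J\ge q$ and $\mathcal N$ such that
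$$\max_{1\le j\le J}\|\kappa^\nu_{j+2}[u^j]\|\ge c\qquad\text{for all }\|u\|=1,\ \nu\in\mathcal N.\tag{9}$$
Shrinking $\mathcal N$, we also have $\kappa_2^\nu\succeq cI$ and $\|\kappa_k^\nu[u_0^q]\|\ge c$ for some fixed unit vector $u_0$.

Put $D_0=J(q+1)$. Monomials are linearly independent on $U$. We may therefore fix $\varphi_\alpha\in C_c^\infty(U)$ with $\int\varphi_\alpha(x)x^{\alpha'}dx=\mathbf 1\{\alpha=\alpha'\}$ for all multi-indices $|\alpha|,|\alpha'|\le D_0$. Write $g=B^\top$, $W=M^{-1}A$, and
$$S_\alpha=\int\varphi_\alpha(x)H_\nu(gx)\,dx.$$
These matrices are symmetric and bounded. Integration by parts gives $S_\alpha g=-\int F_\nu(gx)\nabla\varphi_\alpha(x)^\top dx$, so $S_\alpha g$ is bounded too.

We have $WF_\nu(gx)=x+M^{-1}r_\theta^\nu(x)$. Since $\mu$ dominates a multiple of Lebesgue measure on $U$,
$$WS_0g=I+O(\varepsilon),\qquad WS_\alpha g=O(\varepsilon)\quad(\alpha\ne0).\tag{10}$$
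For small $\varepsilon_0$, the matrices $W$ and $g$ are thus invertible, with
$$W^{-1}=S_0g\,(I+O(\varepsilon))=O(1),\qquad\|g^{-1}\|\le C\|A\|.\tag{11}$$

**The scores are small.** We show that $\nu_i\to\mu$ and $\varepsilon_i\to0$ force $g_i\to0$. Otherwise, along a subsequence,
$$s_i=\|g_i\|\to s\in(0,\infty],\qquad h_i=g_i/s_i\to h\neq0,\qquad W_i^{-1}\to V.$$
Then $F_{\nu_i}(g_ix)\to Vx$ in $L^2(\mu)$.

If $s<\infty$, then $F(shx)=Vx$ on $U$, and hence everywhere by analyticity. As $F$ is bounded, $V=0$. Differentiating at $0$ gives $\Sigma h=0$, a contradiction.

If $s=\infty$, let $\psi(x)=\max_{x'\in K}\langle hx,x'\rangle$. We claim that $\langle h_ix,F_{\nu_i}(g_ix)\rangle\to\psi(x)$. The upper limit is at most $\psi(x)$ because $F_{\nu_i}$ takes values in the convex hull of $K$. By convexity of $\Lambda_{\nu_i}$, the lower limit is at least $\langle hx,F(\tau hx)\rangle$ for every fixed $\tau>0$. This tends to $\psi(x)$ as $\tau\to\infty$, proving the claim.

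Thus $\psi(x)=\langle hx,Vx\rangle$ on $U$. The two sides are homogeneous of degrees $1$ and $2$, so both vanish on $U$. But $\psi(x)>0$ whenever $hx\ne0$, since $\mu$ is centered and $\Sigma\succ0$. This is again a contradiction.

By shrinking $\mathcal N$ and $\varepsilon_0$, we can therefore make $\|g\|$ smaller than any given constant.

**Symmetry removes the condition number.** Up to an error $O(\|g\|^{D_0+1})$, the matrix $S_\alpha$ is the coefficient of $x^\alpha$ in the Taylor expansion of $H_\nu(gx)$. In particular, $S_0=\kappa_2^\nu+O(\|g\|^{D_0+1})\succeq cI$. For $\alpha\ne0$, (10) gives
$$g^{-1}S_0^{-1}S_\alpha g=(WS_0g)^{-1}WS_\alpha g=O(\varepsilon).$$
The left side is similar to the symmetric matrix $S_0^{-1/2}S_\alpha S_0^{-1/2}$, whose operator norm equals its spectral radius. Hence $S_\alpha=O(\varepsilon)$, however ill-conditioned $g$ is. Reading off the Taylor coefficients, we obtain
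$$\|\kappa_{j+2}^\nu[(gx)^j]\|\le C(\varepsilon+\|g\|^{D_0+1})\|x\|^j\qquad(1\le j\le J,\ x\in\mathbb R^d).$$
Take $x$ to be a top right singular vector of $g$ and apply (9). This gives $c\|g\|^J\le\varepsilon+\|g\|^{D_0+1}$, which proves (a) because $g$ is small.

Consequently $\|g\|^{D_0+1}\le C\varepsilon^{q+1}$, and
$$\|\kappa_k^\nu[(gx)^q]\|\le C\varepsilon\|x\|^q\qquad(x\in\mathbb R^d).\tag{12}$$
Taking $x=g^{-1}u_0$ and using (11) proves (b).

For (c), integrate $WF_\nu(gx)=x+M^{-1}r_\theta^\nu(x)$ against $\varphi_0$. The result is
$$\kappa_1^\nu+O(\varepsilon^{q+1})=W^{-1}O(\varepsilon)=S_0g\,\xi,\qquad\|\xi\|\le C\varepsilon.$$
Thus $w=g\xi+O(\varepsilon^{q+1})$. Now apply (12) with $x=\xi$. ∎

**Lemma 4 (Escape direction).** *For each $C_1>0$ there are $\beta\in(0,1]$ and $C$ with the following property. If $a\ge1$, $\|B\|\le1$ and $\|P_\theta\|_\mu\le C_1a^{-q}$, then some $v$ satisfies*
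$$a^{-1}\|v_A-A\|+\|v_B\|+a^q\|\partial_vP_\theta+qP_\theta\|_\mu\le Ca^{-\beta}.$$

**Proof** We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Finite-valued infima and suprema of semialgebraic functions over semialgebraic families are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function $\phi$ on a half-line has a convergent Puiseux expansion at infinity. In particular, if $\phi$ is bounded, then $s\phi'(s)=O(s^{-\beta})$ for some $\beta>0$.

Let $\mathcal F$ be the set of parameters in the statement. Let $e(\theta)$ be the infimum over $v$ of the displayed left side. Both are semialgebraic, and $v=0$ shows that $e\le1+qC_1$. If $\mathcal F$ is bounded, the claim follows.

Otherwise, the slice $\mathcal F_s=\mathcal F\cap\{\|A\|=s\}$ is nonempty for all large $s$. Select a semialgebraic curve $\theta(s)\in\mathcal F_s$ with $e(\theta(s))\ge\frac12\sup_{\mathcal F_s}e$. The functions $A(s)/s$, $B(s)$ and $s^qP_{\theta(s)}$ have bounded semialgebraic coordinates. With $v=s\theta'(s)$, applying $s\,\frac d{ds}$ to them gives
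$$(v_A-A)/s,\qquad v_B,\qquad s^q(\partial_vP_\theta+qP_\theta).$$
All three are $O(s^{-\beta})$ for some $\beta\in(0,1]$. Hence $\sup_{\mathcal F_s}e=O(s^{-\beta})$. ∎

### A.5. Lemmas used in the proof of Theorem 1

Throughout this section, the events of Lemma 8 hold and $n$ is large.

**Lemma 5 (Descent).** *For $\eta\le\eta_0$, we have $\|A_{t+1}-A_t\|\le1$ and $\ell_t-\ell_{t+1}\ge\eta_tG_t^2$, where*
$$G_t^2=\Big(1-\frac1{2+2a_t^2}\Big)\|\nabla_A\ell_t\|^2+\frac12\|\nabla_B\ell_t\|^2.$$

**Proof** The uniform bounds on the derivatives of $\hat\Lambda$ give $\|\hat r_\theta-z\|_n\le C(1+a)$ and
$$\|\partial_v\hat r_\theta\|_\infty\le C(\|v_A\|+a\|v_B\|),\qquad\|\partial_v^2\hat r_\theta\|_\infty\le C(\|v_A\|\|v_B\|+a\|v_B\|^2).$$
Therefore $\|\nabla_A\ell\|\le C(1+a)$, and
$$\partial_v^2\ell=\|\partial_v\hat r_\theta\|_n^2+\langle\hat r_\theta-z,\partial_v^2\hat r_\theta\rangle_n\le C\big(\|v_A\|^2+(1+a^2)\|v_B\|^2\big).\tag{13}$$
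These constants depend only on $\mu,M,\Omega$. The gradient bound gives the first claim for small $\eta_0$. Taylor's theorem then gives
$$\ell_t-\ell_{t+1}\ge\eta_t\big[(1-C\eta_t)\|\nabla_A\ell_t\|^2+(1-C\eta)\|\nabla_B\ell_t\|^2\big].$$
It remains to take $C\eta_0\le1/2$. ∎

*Remark.* Along the trajectory, $a$ is large, $\hat L$ is bounded, and $\hat H(B^\top x)$ is close to $\Sigma$. For a suitable unit vector $v=(0,v_B)$, the first term in (13) is then at least $ca^2$ and the second is $O(a)$. So the top Hessian eigenvalue is of order $a^2$.

**Lemma 6 (Training loss and test risk).** *If $\bar a$ exceeds a sufficiently large constant and $\|B\|\le\bar a^{-\lambda}$, then $\frac12\mathcal E\le\ell\le2\mathcal E$.*

**Proof** Let $\varepsilon=\|\hat r_\theta\|_\mu$. Theorem 3(b) and $(E_3)$ give $\varepsilon\ge c\bar a^{-q}$. We claim that
$$a\|B\|^D\le C\bar a^{-2q-1}(1+\varepsilon).\tag{14}$$
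This follows from the choice of $D$ if $a\le a^\star$, and it is trivial if $B=0$.

In the remaining case, let $e$ and $x_0$ be top right singular vectors of $A$ and $B^\top$. Put $u=B^\top x_0/\|B^\top x_0\|$. Restrict $\hat P_\theta(x)+Mx$ to the line $x=sx_0$. Its coefficient of $s^j$ has norm at least
$$\|A\|_{\rm op}\|B\|_{\rm op}^j\,|e^\top\hat\kappa_{j+1}[u^j]|/j!.$$
By $(E_4)$ and (1),
$$a\|B\|^{2d}\le Cn^N(1+\|\hat P_\theta\|_\mu)\le Cn^N(1+\varepsilon+a\|B\|^D).$$
Multiply by $\|B\|^{D-2d}\le n^{-N-1}$ and absorb the last term. Since $n^{-1}=\bar a^{-2q-2}$, this proves (14).

By (1), (14) and the lower bound on $\varepsilon$,
$$\|\hat r_\theta-\hat P_\theta\|_\infty\le C\min(\varepsilon,\varepsilon^2)/\bar a.$$
Also $n^{-1/2}\le\bar a^{-q-1}\le C\varepsilon/\bar a$. Now $(E_1)$ and $(E_2)$ give $\|\hat r_\theta\|_n=\varepsilon(1+O(1/\bar a))$ and $\langle\hat r_\theta,z\rangle_n=O(\varepsilon^2/\bar a)$. Thus $\ell=(1+O(1/\bar a))\mathcal E$. ∎

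**Lemma 7 (Sharp gradient inequality).** *For each $C_0>0$ there are $\beta\in(0,1]$ and $C$ with the following property. Put $\omega(a)=a^{-\beta}+(a/a^\star)^{q+1}$. If $C\le a\le a^\star$ and $\mathcal E\le C_0a^{-2q}$, then some $v$ satisfies*
$$\|v_A\|\le a(1+C\omega(a)),\qquad\|v_B\|\le1,\qquad-\partial_v\ell\ge2q\,(1-C\omega(a))\,\ell.$$

**Proof** Theorem 3(a) gives $\|B\|\le Ca^{-2\lambda}\le a^{-\lambda}$. The remainders in (1) are therefore $O(a^{-2q-1})$ for both $\mu$ and $\hat\mu$. For $v$ as in (1), event $(E_1)$ gives
$$\|\hat r_\theta-r_\theta\|_\infty+\|\partial_v(\hat r_\theta-r_\theta)\|_\infty\le Ca/\sqrt n=Ca^{-q}(a/a^\star)^{q+1}.$$
Hence $\|P_\theta\|_\mu\le Ca^{-q}$, and Lemma 4 applies. Its direction $v$ obeys the required norm bounds, and
$$\|\partial_v\hat r_\theta+q\hat r_\theta\|_\infty\le Ca^{-q}\omega(a).$$

Each of $\hat r_\theta$ and $\partial_v\hat r_\theta$ is uniformly within $O(a^{-2q-1})$ of a polynomial of degree at most $D$ and norm $O(a^{-q})$. By $(E_1)$ and $(E_2)$, their empirical inner products with $z$ are $O(a^{-q}n^{-1/2}+a^{-2q-1})=O(a^{-2q-1})$. Therefore
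$$\partial_v\ell=\langle\hat r_\theta-z,\partial_v\hat r_\theta\rangle_n=-2q\,\ell+O(a^{-2q}\omega(a)).$$
Finally, $\ell\ge ca^{-2q}$ by Lemma 6 and Theorem 3(b). ∎

## Appendix B. Concentration

**Lemma 8.** *Let $R=\max_{x\in K}\|x\|$. There is $N>0$, depending only on $\mu$, such that for large $n$ the following events hold together with probability at least $1-\delta$.*

- *$(E_1)$ We have $\hat\mu\in\mathcal N$ and $\|z\|_n^2\le1+\operatorname{Tr}\Omega$. On the ball $\|u\|\le R$, we have $\|\hat F-F\|+\|\hat H-H\|\le Cn^{-1/2}$.*
- *$(E_2)$ Every $\mathbb R^d$-valued polynomial $P$ of degree at most $D$ satisfies $\big|\|P\|_n^2-\|P\|_\mu^2\big|\le Cn^{-1/2}\|P\|_\mu^2$ and $|\langle P,z\rangle_n|\le Cn^{-1/2}\|P\|_\mu$.*
- *$(E_3)$ Every $\theta$ satisfies $\|\hat r_\theta\|_\mu\ge c(a^\star)^{-q}$.*
- *$(E_4)$ All unit vectors $e,u$ satisfy $\max_{0\le j<2d}|e^\top\hat\kappa_{j+1}[u^j]|\ge n^{-N}$.*

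**Proof** It suffices to obtain each event with probability $1-\delta/4$.

$(E_1)$ The first two assertions follow from the law of large numbers. For $i\le2$, expanding the exponential gives
$$\mathbb E\sup_{\|u\|\le R}\Big\|\int x^{\otimes i}e^{u^\top x}d(\hat\mu-\mu)\Big\|\le\sum_{j\ge0}\frac{R^j}{j!}\frac{R^{i+j}}{\sqrt n}=\frac{R^ie^{R^2}}{\sqrt n}.$$
The denominators in $F,\hat F,H,\hat H$ are bounded below on this ball. Markov's inequality gives the last assertion.

$(E_2)$ Fix an $L^2(\mu)$-orthonormal basis of these polynomials. Apply Chebyshev's inequality to the entries of its empirical Gram matrix and to its empirical inner products with $z$.

$(E_3)$ Let $w=\hat\kappa_2^{-1}\hat\kappa_1$. By the central limit theorem, $n^{q/2}\|\hat\kappa_k[w^q]\|$ converges in law to $\|\kappa_k[\Gamma^q]\|$, where $\Gamma$ is centered Gaussian with covariance $\Sigma^{-1}$. This limit is almost surely positive, because $u\mapsto\kappa_k[u^q]$ is a nonzero polynomial map.

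So, with the required probability, $\hat\mu\in\mathcal N$ and $\|\hat\kappa_k[w^q]\|\ge cn^{-q/2}$. Theorem 3(c) gives $\|\hat r_\theta\|_\mu\ge\min(\varepsilon_0,\,cn^{-q/(2q+2)})$ for every $\theta$.

$(E_4)$ Consider tuples $\tau=(\tau_1,\dots,\tau_{2d})$ of symmetric tensors of orders $1,\dots,2d$. Let $\mathcal Z$ consist of those for which some unit vectors $e,u$ satisfy $e^\top\tau_{j+1}[u^j]=0$ for all $j<2d$. For fixed $(e,u)$, these are $2d$ independent linear conditions. The pair $(e,u)$ ranges over a set of dimension $2d-2$. Thus $\mathcal Z$ is semialgebraic of positive codimension, and some nonzero polynomial $Q$ vanishes on it.

Cumulants and moments are related by a polynomial bijection. Hence $Q(\hat\kappa)$ is a nonzero polynomial in the deviations of the empirical moments of degrees $1,\dots,2d$ from their means. These deviations, multiplied by $\sqrt n$, have a Gaussian limit. The limit is nondegenerate because $K$ contains a ball.

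Let $h$ be the lowest degree occurring in this polynomial. Then $n^{h/2}Q(\hat\kappa)$ converges in law to an almost surely nonzero limit. Since $\hat\kappa$ is bounded and $Q$ is locally Lipschitz, $\operatorname{dist}(\hat\kappa,\mathcal Z)\ge n^{-h/2-1}$ with probability tending to one.

By compactness, the functionals $\tau_{j+1}\mapsto e^\top\tau_{j+1}[u^j]$ have norms bounded below uniformly in $e,u$. Projecting onto their kernels shows that
$$\operatorname{dist}(\hat\kappa,\mathcal Z)\le C\max_{j<2d}|e^\top\hat\kappa_{j+1}[u^j]|.$$
We may therefore take $N=h/2+2$. ∎

## Appendix C. Initialization

**Lemma 9.** *Suppose the events of Lemma 8 hold, $\eta\le\|\Sigma\|_{\rm op}^{-3}$, and $\sigma_0\le\sigma\le a^\star$ with $\sigma_0$ large. There is $t_0\le C\log\sigma$ such that, for $t\le t_0$,*
$$a_t\asymp\sigma,\qquad\|B_t\|\le C/\sigma,\qquad\mathcal E_t\le C(e^{-ct}+\sigma^{-2q}).$$
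*Moreover, $\mathcal E_{t_0}\le C\sigma^{-2q}$.*

**Proof** Put $X=A/\sigma$, $Y=\sigma B$ and $Z=X\Sigma Y^\top-M$. Consider the region
$$\|X-\bar A\|\le\tfrac12\|\bar A^{-1}\|_{\rm op}^{-1},\qquad\|Z\|\le\|Z_0\|+1.$$
It contains the initial point, and $X$, $X^{-1}$ and $Y$ are bounded on it.

By the definition of $k$, we have $F(u)=\Sigma u+O(\|u\|^{q+1})$ and $H(u)=\Sigma+O(\|u\|^q)$. Also $\sigma/\sqrt n\le\sigma^{-q}$. Thus $(E_1)$ gives, uniformly for $x\in K$,
$$\sigma\hat F(B^\top x)=\Sigma Y^\top x+O(\sigma^{-q}),\qquad\hat H(B^\top x)=\Sigma+O(\sigma^{-q}),\qquad\hat r_\theta(x)=Zx+O(\sigma^{-q}).$$
Using $(E_2)$ for linear polynomials and $\|z\|_n\le C$, we obtain
$$\nabla_B\ell=\frac1n\sum_ix_i(\hat r_\theta(x_i)-z_i)^\top A\hat H(B^\top x_i)=\sigma\big(\Sigma Z^\top X\Sigma+O(\sigma^{-q})\big),$$
$$\nabla_A\ell=\frac1n\sum_i(\hat r_\theta(x_i)-z_i)\hat F(B^\top x_i)^\top=O\big(\sigma^{-1}(\|Z\|+\sigma^{-q})\big).$$
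Since $\eta_t\asymp\sigma^{-2}$, it follows that $\|X_{t+1}-X_t\|\le C\sigma^{-4}(\|Z_t\|+\sigma^{-q})$ and
$$Z_{t+1}=Z_t-\eta_t\sigma^2X_t\Sigma^2X_t^\top Z_t\Sigma+O(\sigma^{-4}\|Z_t\|+\sigma^{-q}).$$

The map $Z\mapsto\eta_t\sigma^2X_t\Sigma^2X_t^\top Z\Sigma$ is self-adjoint for the Frobenius inner product, with spectrum in $[c,1]$. For large $\sigma_0$, this gives
$$\|Z_{t+1}\|\le(1-c/2)\|Z_t\|+C\sigma^{-q}.$$
Set $t_0=\lceil(2q/c)\log\sigma\rceil$. Up to time $t_0$, the matrix $X$ moves by $O(\sigma^{-4}\log\sigma)$, and $\|Z_t\|\le e^{-ct/2}\|Z_0\|+C\sigma^{-q}$. By induction, the iterates remain in the region. All the claims follow. ∎
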